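# A short proof of the rank-1 reduction for the structured ε-stability radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi and Lubich compute the structured $\varepsilon$-stability radius by reducing an optimization problem for two perturbations, one unstructured and one structured, to a problem for a single matrix of rank 1. We give a simpler proof of this reduction. The form of the global minimizers follows from a shift by the identity and a comparison of norms, with no derivatives and no assumption on the eigenvalue. For a simple eigenvalue and a nonzero projection onto the structure, the full and reduced gradient flows have corresponding stationary points because the reduced gradient is an invertible linear image of the free gradient. The variant with a negative sign requires the exclusion of one parameter value, and the passage to the rank-1 flow requires a condition on the gradient, as it did originally.

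**Key words.** structured $\varepsilon$-stability radius, pseudospectrum, eigenvalue optimization, gradient flow, rank-1 matrix

**AMS subject classifications.** 15A18, 65F15

## 1. Introduction

> The Euclidean (Frobenius) distance combines two nice properties: It is unitarily invariant, and it leads to a convenient Hilbert space setting.
>
> V. Noferini and F. Poloni (2026), section 1

### 1.1. Structured ε-stability radius and eigenvalue optimization

We regard $\mathbb C^{n\times n}$ as a real Euclidean space, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{trace}(X^*Y)$ and Frobenius norm $\|\cdot\|$. Let $\mathcal S\neq\{0\}$ be a real-linear or complex-linear subspace, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. We write $\alpha(M)$ for the largest real part of an eigenvalue of $M$.

For a stable matrix $A$ and $\varepsilon>0$ below its stability radius, the structured $\varepsilon$-stability radius of Guglielmi and Lubich [4] is the largest $\delta$ such that
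$$
\alpha(A+\Theta+\Delta)\le0\qquad\text{whenever }\ \|\Theta\|\le\varepsilon,\quad \Delta\in\mathcal S,\quad \|\Delta\|\le\delta .
$$
Their algorithm repeatedly solves, for fixed $\varepsilon,\delta>0$, the problem
$$
\text{minimize }\ F(E,E^{\mathcal S})=-\alpha(A+\varepsilon E+\delta E^{\mathcal S})
\quad\text{over } E\in\mathbb C^{n\times n},\ E^{\mathcal S}\in\mathcal S,\ \|E\|=\|E^{\mathcal S}\|=1. \tag{1.1}
$$

### 1.2. The rank-1 reduction

The main theoretical result of [4] has two parts. Both assume a simple rightmost eigenvalue that depends continuously on the perturbation, with normalized left and right eigenvectors $x,y$ such that $\Pi(xy^*)\ne0$.

- **(M)** At a minimizer, $E$ has rank 1 and $E^{\mathcal S}=\pm\Pi E/\|\Pi E\|$ [4, Corollary 3.4].
- **(S)** The substitution $E^{\mathcal S}=\Pi E/\|\Pi E\|$ creates no new stationary points, and at a stationary point the reduced gradient equals $-\varepsilon xy^*$ [4, Theorem 4.4]. Subject to a condition on the gradient, the further restriction to rank 1 creates none either [4, Theorem 5.3].

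We prove both parts, each from one observation.

For (M), *any unused part of the allowance $\varepsilon$ can be spent on a multiple of the identity*, which moves the spectrum to the right. This replaces the route of [4] through the eigenvalue derivative, a gradient flow, its monotonicity and its stationary points. It shows that $E$ has rank 1 and $\Pi E\in\mathbb R E^{\mathcal S}$ at every global minimizer, with no nondegeneracy condition.

For (S), *the reduced gradient is the image of $-xy^*$ under a linear bijection that maps the line $\mathbb RE$ onto itself*. This replaces the termwise calculation of the reduced gradient in [4], as well as the argument that projects the stationarity equation onto $\mathcal S$ and cancels terms.

The only result we import is the derivative formula for a simple eigenvalue, and it is not used for (M).

### 1.3. Related arguments

Replacing $\Theta$ by $\Theta yy^*$ without changing an eigenpair is a classical device for pseudospectra (cf. [8, section 2]), and shifts by the identity are equally familiar. The sign condition on $x^*y$ at rightmost points of an unstructured pseudospectrum is known; see, e.g., [6].

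For a single structured perturbation, optimizers are shown to be projections of rank-1 matrices by a gradient flow in [5]. The closest precedent for our proof of (M) is the variable projection approach of [9, 2], which fixes an eigenvector and solves a least-squares problem, possibly regularized, in a basis of $\mathcal S$. Its connection with rank 1 is explained in [1, section 2.2] and in the survey [7, sections 6 and 7], which also treats such problems by normal cones. We too fix an eigenvector. In (1.1), however, part of the structured perturbation can be moved into the unstructured one, and the Cauchy–Schwarz inequality then takes the place of the least-squares problem. We know of no proof of (S) by a method other than that of [4].

### 1.4. Outline

Sections 2 and 3 prove (M) and (S), independently of each other and for an arbitrary $A\in\mathbb C^{n\times n}$. Section 4 gives two consequences for the outer iteration of [4]: the sign in (M) at the final value of $\delta$, and the derivative used in the Newton step.

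## 2. Minimizers of the eigenvalue optimization problem

**Theorem 2.1 (Form of the minimizers).** *Let $(E,E^{\mathcal S})$ be a global minimizer of (1.1), and let $\lambda$ be a rightmost eigenvalue of $M=A+\varepsilon E+\delta E^{\mathcal S}$. Then:*

1. *$E$ has rank 1.*
2. *$\Pi E$ is a real multiple of $E^{\mathcal S}$.*
3. *$E=xy^*$ for unit left and right eigenvectors $x,y$ of $M$ for $\lambda$ with $x^*y\ge0$.*

*Proof.* Put $\Theta=\varepsilon E$ and $\Delta=\delta E^{\mathcal S}$. For every matrix $\Theta'$ and every $\Delta'\in\mathcal S$ of norm $\delta$,
$$
\alpha(A+\Theta'+\Delta')\ge\alpha(M)\quad\Longrightarrow\quad\|\Theta'\|\ge\|\Theta\|. \tag{2.1}
$$
Otherwise $\|\Theta'+tI\|=\varepsilon$ for some $t>0$, and this shift increases $\alpha$ by $t$, contrary to optimality. Each assertion follows by a choice of $\Theta'$ and $\Delta'$.

1\. Let $y$ be a unit right eigenvector for $\lambda$. The choice $\Theta'=\Theta yy^*$, $\Delta'=\Delta$ keeps $\lambda$ as an eigenvalue. By (2.1), the orthogonal projection $Z\mapsto Zyy^*$ does not shorten $\Theta$. Hence $\Theta=\Theta yy^*$.

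2\. For any $\Delta'$, the choice $\Theta'=\Theta+\Delta-\Delta'$ leaves $M$ unchanged. By (2.1),
$$
\|\Theta'\|^2=\|\Theta+\Delta\|^2+\delta^2-2\langle\Pi\Theta+\Delta,\Delta'\rangle
$$
is smallest at $\Delta'=\Delta$. By the equality case of the Cauchy–Schwarz inequality, $\Pi\Theta+\Delta$ is a real multiple of $\Delta$, and hence so is $\Pi\Theta$.

3\. As in step 1, $\Theta=xx^*\Theta$ for a unit left eigenvector $x$. Thus $\Theta=(x^*\Theta y)\,xy^*$, and we can choose the phase of $x$ so that $E=xy^*$. The choice $\Theta'=\Theta+zI$, $\Delta'=\Delta$ gives
$$
2\varepsilon\operatorname{Re}(z\,x^*y)+n|z|^2\ge0\qquad\text{for }\operatorname{Re}z\ge0 .
$$
Letting $z\to0$ in the directions $1$ and $\pm\mathrm i$ shows that $x^*y$ is real and nonnegative. ∎

If $\lambda$ is simple, then $x^*y\ne0$, so $x,y$ have the normalization $x^*y>0$ used in [4]. The condition $\Pi(xy^*)\ne0$ then says that $\Pi E\ne0$, and assertion 2 becomes $E^{\mathcal S}=\pm\Pi E/\|\Pi E\|$. This proves (M).

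## 3. Reduced gradient flows and their stationary points

### 3.1. The three flows

We use the following standard fact [3, Theorem 1]. Let $\lambda(t)$ be a continuous path of simple eigenvalues of a continuously differentiable matrix $M(t)$, with unit left and right eigenvectors $x,y$ such that $x^*y>0$. Then $\lambda$ is continuously differentiable and $\dot\lambda=x^*\dot My/(x^*y)$. Thus
$$
-\frac{d}{dt}\operatorname{Re}\lambda=\kappa\,\langle G,\dot M\rangle,\qquad G=-xy^*,\quad\kappa=\frac1{x^*y}. \tag{3.1}
$$
From now on $\lambda$ is the chosen rightmost eigenvalue of $A+\varepsilon E+\delta E^{\mathcal S}$, and it is assumed to be simple. The full gradient flow of [4] is
$$
\varepsilon\dot E=-G+\langle G,E\rangle E,\qquad
\delta\dot E^{\mathcal S}=-\Pi G+\langle\Pi G,E^{\mathcal S}\rangle E^{\mathcal S}. \tag{3.2}
$$

To reduce it, fix a sign $\sigma=\pm1$ and set, for $\Pi E\ne0$,
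$$
\eta=1/\|\Pi E\|,\qquad E^{\mathcal S}=\sigma\eta\,\Pi E,\qquad \widetilde F(E)=F(E,E^{\mathcal S}). \tag{3.3}
$$
The derivative of $X\mapsto X/\|X\|$ is $1/\|X\|$ times the orthogonal projection onto $X^\perp$. So the derivative of $E\mapsto\varepsilon E+\delta E^{\mathcal S}$ is
$$
L=\varepsilon\,\mathrm{Id}+\sigma\delta\eta\,Q,
$$
where $QZ=\Pi Z-\langle Z,E^{\mathcal S}\rangle E^{\mathcal S}$ is the orthogonal projection onto $\mathcal S\cap(\Pi E)^\perp=\mathcal S\cap E^\perp$. Since $L$ is self-adjoint, (3.1) shows that the gradient of $\widetilde F$, divided by $\kappa$, is
$$
\widetilde G=LG. \tag{3.4}
$$
This is the reduced gradient of [4]. The reduced flow and the rank-1 flow are, respectively,
$$
\dot E=-\widetilde G+\langle\widetilde G,E\rangle E, \tag{3.5}
$$
$$
\dot E=-P_E\widetilde G+\langle\widetilde G,E\rangle E. \tag{3.6}
$$
In (3.6), $E=uv^*$ with unit vectors $u,v$, and $P_EZ=Z-(I-uu^*)Z(I-vv^*)$. This is an orthogonal projection with $P_EE=E$.

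### 3.2. Stationary points

**Theorem 3.1 (Equivalence of stationary points).** *Let $\|E\|=1$ and $\Pi E\ne0$, let $E^{\mathcal S}$ be given by (3.3), and let $\lambda$ be simple. If $\sigma=-1$, assume also that $\delta\eta\ne\varepsilon$. The following are equivalent:*

1. *$E=\pm xy^*$.*
2. *$(E,E^{\mathcal S})$ is stationary for (3.2).*
3. *$E$ is stationary for (3.5).*
4. *$E$ and $\widetilde G$ have rank 1, $P_E\widetilde G\ne0$, and $E$ is stationary for (3.6).*

*When they hold, $\widetilde G=\varepsilon G=-\varepsilon xy^*$.*

*Proof.* Statement 1 says that $G\in\mathbb RE$. Statement 2 says that $G\in\mathbb RE$ and $\Pi G\in\mathbb R\,\Pi E$, which is the same condition. Statement 3 says that $LG\in\mathbb RE$.

The eigenvalues of $L$ lie in $\{\varepsilon,\varepsilon+\sigma\delta\eta\}$, so $L$ is invertible. Moreover $LE=\varepsilon E$, because $QE=0$. Therefore
$$
LG\in\mathbb RE\iff G\in\mathbb RE .
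$$
So 1, 2 and 3 are equivalent. They give $\widetilde G=\varepsilon G=\mp\varepsilon E$, which implies 4.

Under 4, we have $P_E\widetilde G=\mu uv^*$ with real $\mu\ne0$, and so $\widetilde Gv=\mu u$ and $u^*\widetilde G=\mu v^*$. Every matrix $Z$ of rank 1 satisfies $(u^*Zv)Z=(Zv)(u^*Z)$. For $Z=\widetilde G$ this reads $\mu\widetilde G=\mu^2E$, which gives 3. ∎

For $\sigma=+1$, the case written out in [4], this proves (S). The equivalence of 1–3, together with $\widetilde G=\varepsilon G$, is Theorem 4.4 there.

The equivalence of 3 and 4 contains Theorem 5.3 there. That theorem is printed with $\widetilde G=G$, where $\widetilde G=\varepsilon G$ is evidently meant. On either reading, this hypothesis and $P_EG\ne0$ imply our conditions on $\widetilde G$. The multiplications by $u^*$ and $v$ in our last step are those of [4, 5]; the rank-1 identity shortens the rest.

**Remark 3.2 (Decay of the functionals).** The accompanying Theorems 3.2, 3.3, 4.2, 4.3 and 5.2 of [4] can be read off together. Each right-hand side in (3.2), (3.5) and (3.6) is an orthogonal projection of $-G$ or $-\widetilde G$, and $\langle Z,PZ\rangle=\|PZ\|^2$ for every orthogonal projection $P$. As long as $\lambda$ is simple and continuous along a solution, (3.1) and (3.4) thus give
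$$
\frac{dF}{dt}=-\kappa\bigl(\|\varepsilon\dot E\|^2+\|\delta\dot E^{\mathcal S}\|^2\bigr)\ \text{ for (3.2)},\qquad
\frac{d\widetilde F}{dt}=-\kappa\|\dot E\|^2\ \text{ for (3.5) and (3.6)}.
$$
These derivatives vanish exactly at stationary points. An arbitrary admissible pair is stationary for (3.2) exactly when $G\in\mathbb RE$ and $\Pi G\in\mathbb RE^{\mathcal S}$. If $\Pi G\ne0$, this means $E=\pm G$ and $E^{\mathcal S}=\pm\Pi G/\|\Pi G\|$, with independent signs. Every such pair has the form (3.3), so none is lost in the reduction.

**Remark 3.3 (The negative sign).** In [4] the case $\sigma=-1$ is described as analogous, but the restriction $\delta\eta\ne\varepsilon$ cannot be dropped. Take $\mathcal S=\mathbb C^{n\times n}$ with $n\ge2$, take $\delta=\varepsilon$, and let $A$ have a simple rightmost eigenvalue. For $\|E\|=1$ the two perturbations cancel, and $\widetilde G=\varepsilon\langle G,E\rangle E$. Every $E$ of unit norm is then stationary for (3.5), whatever its rank.

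## 4. Outer iteration

Assume now that $\alpha(A+\Theta)<0$ for all $\|\Theta\|\le\varepsilon$, as is the case when $A$ is stable and $\varepsilon$ is below its stability radius. For $\delta\ge0$, let $\phi(\delta)$ be the minimum in (1.1). Let $\widetilde\phi(\delta)\ge\phi(\delta)$ be the infimum of $\widetilde F$, with $\sigma=+1$, over all $E$ with $\|E\|=1$ and $\Pi E\ne0$. Both functions are positive at $0$. They are continuous, since $\alpha$ is uniformly continuous on bounded sets.

The outer iteration of [4] seeks the smallest positive zero $\delta_\varepsilon$ of $\phi$, which we assume to exist. The experiments reported there always produced the positive sign in (M). At $\delta_\varepsilon$ this sign is forced.

**Corollary 4.1 (Sign of the structured part).** *For $\delta=\delta_\varepsilon$, every global minimizer of (1.1) with $\Pi E\ne0$ satisfies $E^{\mathcal S}=+\Pi E/\|\Pi E\|$. If such a minimizer exists, $\delta_\varepsilon$ is also the smallest positive zero of $\widetilde\phi$.*

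*Proof.* Since $\phi\ge0=\phi(\delta_\varepsilon)$ on $[0,\delta_\varepsilon]$, the proof of (2.1) applies to all $\Delta'\in\mathcal S$ with $\|\Delta'\|\le\delta$. Take $\Delta'=(1-t)\Delta$ and $\Theta'=\Theta+t\Delta$. Then $\|\Theta+t\Delta\|\ge\|\Theta\|$ for $0<t\le1$, and so $\langle\Pi\Theta,\Delta\rangle\ge0$. The multiple in assertion 2 of Theorem 2.1 is therefore positive. Hence $\widetilde\phi(\delta_\varepsilon)=0$, while $\widetilde\phi\ge\phi>0$ on $[0,\delta_\varepsilon)$. ∎

Finally we recover [4, Theorem 7.2], under the regularity used there.

**Theorem 4.2 (Derivative of the optimal value).** *Let $\delta_0$ be the smallest positive zero of $\widetilde\phi$. Suppose that, on an interval around $\delta_0$, the infimum is attained at a continuously differentiable $E(\delta)$, with a continuous branch $\lambda(\delta)$ of simple rightmost eigenvalues. Then $\widetilde\phi$ is continuously differentiable on this interval, and*
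$$
\widetilde\phi{}'(\delta)=-\kappa\,\|\Pi(xy^*)\| .
$$

*Proof.* The local continuation of the simple eigenvalue $\lambda(\delta)$ as a function of $E$ has real part at most $-\widetilde F(E)$, with equality at $E(\delta)$. This real part thus has a local maximum on the unit sphere at $E(\delta)$, so $E(\delta)$ is stationary for (3.5). By Theorem 3.1, $G=sE$ and $\widetilde G=s\varepsilon E$ with $s=\pm1$, and $s$ is constant by continuity. Since $\langle E,E'\rangle=0$, formulas (3.1) and (3.4) give
$$
\widetilde\phi{}'=\kappa\,\langle G,E^{\mathcal S}\rangle+\kappa\,\langle\widetilde G,E'\rangle=s\kappa\,\|\Pi E\|=s\kappa\,\|\Pi(xy^*)\| .
$$
This expression is continuous and nonzero. As $\widetilde\phi$ is positive to the left of its zero $\delta_0$, we must have $s=-1$. ∎
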